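# Trading Width for Samples in Overparameterized Neural Networks, at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does a wider network save? Could any other algorithm get more out of the same computation?

We answer these questions for agnostic, distribution-free learning of norm-bounded networks. Take a two-layer ReLU network with $m$ random neurons, and train its neuron gains and output weights by one pass of SGD over $N$ samples, where $\mathrm{polylog}(m)\le N\le m$. It competes with every two-layer network of norm $B$ with Lipschitz activations, up to excess risk
$$O\big(B/\sqrt{\log m\cdot\log N}\big).$$
No statistical query algorithm with $m$ queries of tolerance $1/N$ does better. In that model, the whole time–sample curve for accuracy $\varepsilon$ is therefore $\log(\text{time})\cdot\log(\text{samples})=\Theta(B^2/\varepsilon^2)$. Kernel methods and exhaustive search sit at its two ends. The law extends to targets of any fixed depth, up to factors $\mathrm{polylog}(B/\varepsilon)$. We also show that a two-layer class is learnable with polynomial statistical query complexity exactly when its activation is analytic.

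The proof uses the rare neurons that are already aligned with the target at initialization. Width controls how well they are aligned, and samples control how much of their remaining noise can be removed by deconvolution.

# 1 Introduction

Allen-Zhu, Li and Liang [1] gave one of the first distribution-free explanations of why overparameterization does no harm. They proved that SGD on a wide ReLU network agnostically learns smaller networks with smooth activations, from a number of samples that barely grows with the width. For targets with ReLU activations their bound is exponential in $1/\varepsilon$, and they asked for a polynomial or sub-exponential one. More generally,

*which targets can be learned, from how much data, in how much time?*

They also observed that test error falls as width grows. In their theorems, however, the number of samples needed for a given target does not decrease with width. This leaves a second question:

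*how many samples does overparameterization save?*

We show that one formula answers both.

## 1.1 How Much Time Does a Small Sample Cost?

Two methods are known for learning a network of unit norm under an arbitrary distribution on the sphere. Polynomial kernels [14, 20] use $\exp(O(1/\varepsilon))$ time and as many samples. Exhaustive search for the best neuron [5, 11, 15], combined with conditional gradient steps [3], uses $\mathrm{poly}(1/\varepsilon)$ samples and time $\exp(\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon))$. Shalev-Shwartz, Shamir and Tromer [21] compared the two for a sigmoid neuron and asked for matching lower bounds. To our knowledge, the curve between them was unknown.

**Our Result.** We determine this curve up to constant factors in the exponents, for Lipschitz activations and statistical query (SQ) algorithms. The table omits polynomial factors in the input dimension.

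| Method | $\log(\text{samples})$ | $\log(\text{time})$ |
|---|---|---|
| Kernels | $O(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| Exhaustive search | $O(\log(1/\varepsilon))$ | $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ |
| **This paper**, any $\log(1/\varepsilon)\lesssim s\lesssim1/\varepsilon$ | $s$ | $\Theta\big(1/(\varepsilon^2s)\big)$ |

A single algorithm attains every point on the curve. It is unregularized SGD on an overparameterized network, and only its width and sample size change.

**Our Contributions.**

- We prove a two-sided scaling law. On ReLU targets of unit norm, the worst-case excess risk of our SGD-trained network is $\Theta(1/\sqrt{\log m\log N})$. Kernel predictors of norm at most $N$, including those of infinite-width neural tangent kernels, have excess risk $\Omega(1/\log N)$.
- We answer the question of [1] about ReLU targets. Polynomially many samples suffice at width $\exp(O(\varepsilon^{-2}/\log(1/\varepsilon)))$. For SQ algorithms this exponent is optimal up to one logarithmic factor.
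- We identify the activations for which polynomial-time SQ learning is possible. They are the analytic ones, and for these a polynomial width already gives the sample complexity $\widetilde O(1/\varepsilon^2)$.
- We extend the law to targets of any fixed depth and unbounded width.

**Other Related Works.** Closest in spirit is Edelman et al. [12], who show that width acts as a parallel search and saves samples for sparse parities under the uniform distribution. Infinite or very large width is known to give norm-based sample bounds that kernels lack [3, 26, 28]. Celentano, Misiakiewicz and Montanari [8] prove that $\ell_p$-penalized random features need only polynomial width for $p>1$, and that the case $p=1$ is NP-hard.

Barzilai [4] separates trained networks from fixed features, without distributional assumptions, on a class of DNF formulas. That proof also balances a search against a polynomial degree. Daniely, Linial and Shalev-Shwartz [10] give a conditional time–sample gap for halfspaces over sparse vectors.

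For deep targets, the distribution-free guarantees of [9, 14] use kernels. Their exponents either contain a power of $1/\varepsilon$ that grows with the depth, or grow with the width of the target.

## 1.2 Why Can Width Replace Samples?

Consider one target neuron $\phi(\langle w^*,x\rangle)$. The argument has three steps.

- *Width reduces noise.* Among $m$ Gaussian neurons, many look like draws from $\mathcal N(\theta w^*,I)$ with $\theta\asymp\sqrt{\log m}$. Each of them measures $\langle w^*,x\rangle$ with Gaussian noise of size $1/\theta$. This holds for every $x$ and in every dimension.
- *Samples pay for deconvolution.* Removing that noise at frequency $k$ multiplies the output weights by $\exp(O(k^2/\theta^2))$. With $N$ samples one can afford a factor $N^{c}$, so all frequencies up to $k\asymp\sqrt{\log m\log N}$ are recovered.
- *SGD finds the rare neurons.* The network is quadratic in its trained weights, so SGD acts multiplicatively. Finding the useful neurons then costs only logarithmic factors in $m$.

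Each ingredient has a history. The shifted Gaussian is the posterior in PAC-Bayes margin bounds [18]. The gain from deconvolution is familiar from the estimation of non-smooth functionals [7, 19]. The link between quadratic parameterizations and multiplicative updates appears in [2]. We show that their combination is optimal.

## 1.3 Roadmap

Section 2 fixes notation. Sections 3 and 4 state the two-layer and multi-layer results, and Section 5 discusses their limits. Appendices A–D contain all proofs.

# 2 Notations

Let $\sigma(z)=\max\{z,0\}$. The letter $Z$ denotes a standard Gaussian variable, and $\gamma$ its density. The letters $c,C$ are positive absolute constants that may change between uses. Throughout, $B\ge1$, $m\ge N\ge C$, and
$$k_*=\sqrt{\log m\cdot\log N}.$$
The notation $\widetilde O$ hides a fixed power of $\log(mB)$.

The *spectrum* of a function of polynomial growth on $\mathbb R$ is the support of its distributional Fourier transform. Fix an even real Schwartz function $V$ such that $\widehat V=1$ near $[-1,1]$ and $\widehat V$ is supported in $(-2,2)$. Put $V_k(z)=kV(kz)$.

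**Function complexity.** For a 1-Lipschitz $\phi:\mathbb R\to\mathbb R$, define
$$E_k(\phi)=\inf\{\|\phi-g\|_\infty:\ g\text{ has spectrum in }[-k,k]\}.$$
This is non-increasing in $k$, and unchanged by translating $\phi$ or adding a constant. Convolution with $V_k$ fixes every such $g$, and $\int|zV_k(z)|\,dz=O(1/k)$. Hence
$$E_{2k}(\phi)\le\|\phi-V_k*\phi\|_\infty\le C\min\{E_k(\phi),1/k\}.\tag{2.1}$$
For a family $\Phi$ of 1-Lipschitz activations, put
$$E_k(\Phi)=\sup_{\phi\in\Phi}E_k(\phi),\qquad \mathfrak C(\Phi,k,m)=1+\sup_{1\le\kappa\le k}E_\kappa(\Phi)\,e^{100\kappa^2/\log m}.$$
The first quantity is the error of ignoring frequencies above $k$. The second governs the number of samples needed to learn the other frequencies, and it decreases with the width $m$.

We call $\phi$ *analytic* if $E_k(\phi)\le Ae^{-\rho k}$ for some $A\ge1$, some $\rho\in(0,1]$ and all $k\ge1$. By Bernstein's classical theorem [27], this means that $\phi'$ extends to a bounded holomorphic function on a horizontal strip.

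**Example 2.1.** The family $\mathsf{Lip}$ of all 1-Lipschitz functions has $E_k=O(1/k)$. Homogeneity gives $E_k(\sigma)=E_1(\sigma)/k$, and $E_1(\sigma)>0$ because $\sigma$ is not smooth. The poles of $\tanh$ at $\pm\mathrm i\pi/2$ give $ce^{-\pi k/2}\le E_k(\tanh)\le Ce^{-k}$.

# 3 Result for Two-Layer Networks

Data $(x,y)$ come from an unknown distribution $\mathcal D$, with $x\in\mathbb R^d$ and $\|x\|_2=1$. The loss $L(\cdot,y)$ is convex, non-negative and 1-Lipschitz, with $L(0,y)\le1$. The risk of $F$ is $\mathcal R(F)=\mathbb E\,L(F(x),y)$.

**Concept class and target function.** The class $\mathcal F(\Phi,B)$ consists of the functions
$$F^*(x)=a_0^*+\sum_{i=1}^pa_i^*\big(\phi_i(\langle w_i^*,x\rangle+b_i^*)-\phi_i(b_i^*)\big),$$
where $\phi_i\in\Phi$, $\|w_i^*\|_2\le1$ and $\sum_{i\ge0}|a_i^*|\le B$. The width $p$ and the biases are unrestricted. Let $\mathsf{OPT}$ be the infimum of the risk over the class. The *excess risk* of a learner is its expected risk minus $\mathsf{OPT}$, where the expectation covers all of its randomness.

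**Learner network.** We train
$$F(x)=\sum_{j=1}^ma_j\,\sigma\big(r_j\,z_j(x)\big),\qquad z_j(x)=\langle w_j,x\rangle+b_j.\tag{3.1}$$
The weights $w_j\sim\mathcal N(0,I)$ and $b_j\sim\mathcal N(0,1)$ are independent and stay at their initial values. The gains $r_j$ and output weights $a_j$ are trained.

**Learning process.**

> **Algorithm 1 (SGD).** Set $H=8\sqrt{\log m}$ and $\eta=1/(H\sqrt N)$.
>
> 1. Draw independent uniform signs $s_j$. Set $r_j=m^{-1/2}$ and $a_j=s_jm^{-1/2}$.
> 2. For $t=0,\dots,N-1$, let $F_t$ be the current network and draw a fresh example $(x,y)$. If $\max_j|z_j(x)|\le H$, update $(a,r)\leftarrow(a,r)-\eta\nabla_{a,r}L(F_t(x),y)$.
> 3. Output $F_\tau$, where $\Pr[\tau=t]\propto(1+6/N)^{-t}$ for $0\le t<N$.

Any subgradient of $L$ may be used. With probability $1-O(m^{-14})$ no example is skipped. The algorithm takes $O(mNd)$ operations, and it does not know $\Phi$ or $B$.

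## 3.1 Main Theorems

**Theorem 1 (two-layer).** *For every $\mathcal D$, $\Phi$, $B$ and $k\in[1,\log m]$, the excess risk of Algorithm 1 over $\mathcal F(\Phi,B)$ is at most*
$$O\big(B\,E_k(\Phi)\big)+\widetilde O\big(B\,\mathfrak C(\Phi,k,m)\big)\cdot\big(N^{-1/2}+m^{-1/22}\big).$$
*In particular, it is at most $O\big(B\,E_{k_*/100}(\Phi)\big)+\widetilde O\big(BN^{-1/30}\big)$.*

We compare Algorithm 1 with three types of learner.

- An *SQ learner* [17] makes at most $m$ adaptive queries $q(x,y)\in[-1,1]$. It receives each $\mathbb E_{\mathcal D}\,q$ up to an adversarial error, or tolerance, of $1/N$. Its computation and its output are unrestricted.
- A *dictionary learner* draws $m$ functions $h_j$ with values in $[-1,1]$, independently of $\mathcal D$. It outputs $\sum_jc_jh_j$ with $\|c\|_1\le N$.
- A *kernel learner* draws a map $\Gamma$ into the unit ball of a Hilbert space, independently of $\mathcal D$. It outputs $\langle v,\Gamma(x)\rangle$ with $\|v\|\le N$.

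The last two may choose their coefficients with full knowledge of $\mathcal D$.

**Theorem 2 (lower bounds).** *Let $L(z,y)=\sigma(1-yz)$ with $y=\pm1$, let $d\ge C\log m$, and let $\phi$ be 1-Lipschitz. Every learner of the stated type has worst-case excess risk at least $\Delta-6/N$, where:*

*(a) $\Delta=c\min\{1,B/k_*\}$ for SQ learners of $\mathcal F(\mathsf{Lip},B)$;*

*(b) $\Delta=c\sqrt{\log m}\;E_{Ck_*}(\phi)^2$ for SQ learners of $\mathcal F(\{\phi\},1)$;*

*(c) $\Delta=c\,E_{Ck_*}(\phi)$ for dictionary learners of $\mathcal F(\{\phi\},1)$;*

*(d) $\Delta=c\,E_{C\log N}(\phi)$ for kernel learners of $\mathcal F(\{\phi\},1)$.*

*Remark.* Theorem 1 also holds when each gradient is obtained from $m$ statistical queries of tolerance $N^{-1/2}$ (Remark B.4). That version makes at most $m^2$ queries, so the upper and lower bounds match within a single model.

## 3.2 Our Interpretations

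**Width and samples multiply on a logarithmic scale.**

**Corollary 3.1.** *Let $(\log(mB))^C\le N\le m$, $d\ge C\log m$ and $B\le k_*$, and use the hinge loss.*

*(i) On $\mathcal F(\mathsf{Lip},B)$, Algorithm 1 has excess risk $O(B/k_*)$, and every SQ learner has worst-case excess risk $\Omega(B/k_*)$.*

*(ii) On the ReLU class $\mathcal F(\{\sigma\},1)$, the worst-case excess risk of Algorithm 1 is $\Theta(1/k_*)$.*

In this law, squaring the width is worth as much as squaring the sample size. For any fixed $\alpha\in(0,1]$, accuracy $\varepsilon$ is reached with $\exp((B/\varepsilon)^\alpha)$ samples at width $\exp(O((B/\varepsilon)^{2-\alpha}))$. By Theorem 2(d), a kernel of unlimited width reaches only the frequencies, up to a constant factor, that Algorithm 1 reaches with $m=N$.

**Smoothness of the target is necessary.** The polynomial-time guarantees of [1] assume very smooth activations. Some such assumption cannot be avoided.

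**Corollary 3.2.** *Let $\phi$ be 1-Lipschitz.*

*(i) If $\phi$ is analytic with constants $A,\rho$ and $m\ge e^{100/\rho}$, then Algorithm 1 and its SQ version have excess risk $\widetilde O(AB)\cdot(N^{-1/2}+m^{-\rho^2/100})$ over $\mathcal F(\{\phi\},B)$.*

*(ii) If $\phi$ is not analytic, no algorithm learns $\mathcal F(\{\phi\},1)$ to excess hinge risk $\varepsilon$ with $\mathrm{poly}(d/\varepsilon)$ statistical queries of tolerance $1/\mathrm{poly}(d/\varepsilon)$.*

**Example 3.3.** Take $\phi(z)=\tanh(Rz)/R$ for a large constant $R$, with $B=1$ and $\varepsilon\to0$. Here $E_k(\phi)=E_{k/R}(\tanh)/R$. Width $\varepsilon^{-O(R^2)}$ gives sample complexity $\widetilde O(\varepsilon^{-2})$, whereas kernel predictors need norm $\varepsilon^{-\Omega(R)}$. The order $R^2$ is optimal: by Theorem 2(b), an SQ learner with tolerance $\varepsilon^3$ needs $\varepsilon^{-\Omega(R^2)}$ queries.

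# 4 Result for Multi-Layer Networks

**Concept class and target function.** Let $\mathcal G_1=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$ and
$$\mathcal G_{\ell+1}=\Big\{\sum_ia_i\phi_i(g_i):\ g_i\in\mathcal G_\ell,\ \sum_i|a_i|\le1,\ \phi_i:[-1,1]\to[-1,1]\text{ is 1-Lipschitz}\Big\}.$$
The targets of depth $D$ form the class $B\cdot\mathcal G_D$. Up to an additive constant, it contains every network with 1-Lipschitz activations, arbitrary widths and arbitrary biases whose layer norms have product at most $B$. Here the norm of a layer is its largest row norm, in $\ell_2$ for the first layer and in $\ell_1$ afterwards. To see this, subtract from each neuron its value at $x=0$ and rescale.

**Learner network.** We keep (3.1) and Algorithm 1, and replace each $z_j$ by a small random subnetwork.

The first layer has $n=\lceil\log^2m\rceil$ units $\xi_i(x)=\mathrm{sign}\langle w_i,x\rangle$, with independent $w_i\sim\mathcal N(0,I)$. A *circuit* is an acyclic network on the inputs $\xi_1,\dots,\xi_n,1$. Its wires have weights $\pm1$, and parallel wires are allowed. Each gate has at least one incoming wire, and returns either its weighted sum or the ReLU of that sum. The last gate is the output, and the *size* is the number of wires.

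Let $\lambda=\log\log m$ and $S=\lfloor c\log m/\lambda\rfloor$. There are $\exp(O(S\lambda))$ circuits of size at most $S$, which is at most $\sqrt m$ for small $c$. Each $z_j(x)$ is the output of an independent, uniformly random one of these circuits, clipped to $[-1,1]$.

## 4.1 Main Theorem

**Theorem 3 (multi-layer).** *Fix $D\ge2$ and let $m$ be sufficiently large in terms of $D$. For every $\mathcal D$ and $B$, the excess risk of this learner over $B\cdot\mathcal G_D$ is at most*
$$\frac{B\,(\log\log m)^{O_D(1)}}{\sqrt{\log m\cdot\log N}}+\widetilde O\big(BN^{-1/4}\big).$$

Thus $\log m\cdot\log N=(B/\varepsilon)^2\,\mathrm{polylog}(B/\varepsilon)$ suffices once $N\ge(B/\varepsilon)^C$. Since $B\cdot\mathcal G_D$ contains $\mathcal F(\mathsf{Lip},B)$, Theorem 2(a) shows that this is optimal up to the polylogarithmic factor.

## 4.2 Technical Ideas

Applying the two-layer argument once per layer would multiply the exponents. Instead, we expand each neuron into corrections of magnitude $2^{-j}$, as multilevel Monte Carlo does for nested expectations [13, 24]. Coarse corrections pass through the next activation by sampling, which costs circuit size and hence width. Fine corrections pass through by polynomial approximation, which also costs coefficient norm and hence samples. We switch between the two at $2^j=\sqrt{\log m/\log N}$. With this choice all levels cost about the same, and the expansion keeps its form from one layer to the next.

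# 5 Conclusion and Discussion

For norm-bounded targets, a network of width $m$ trained on $N$ samples learns the frequencies up to order $\sqrt{\log m\log N}$. Overparameterization thus converts computation into data, at a rate that no SQ algorithm improves.

The results have three limits. First, our learners train only gains and output weights, and the multi-layer learner uses sparse random subnetworks. We do not analyze dense networks whose hidden directions move. Second, Theorem 2 concerns the three stated types of learner, not all algorithms. Third, for the ReLU activation alone, the law is tight for dictionary learners, but for general SQ learners we prove only $\Omega(1/(\sqrt{\log m}\,\log N))$. Closing this gap of $\sqrt{\log N}$ remains open.

# Appendix: Complete Proofs

## A Technical Preliminaries

By Cauchy–Schwarz and Plancherel,
$$\|f\|_1\le C\big(\|\widehat f\|_2+\|\widehat f\,'\|_2\big).\tag{A.1}$$

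**Lemma A.1.** *If $g$ is bounded and its spectrum avoids $(-\omega,\omega)$, then for all $b\in\mathbb R$ and $v>0$,*
$$|\mathbb E\,g(b+\sqrt vZ)|\le C\|g\|_\infty e^{-v\omega^2/16}.$$

*Proof.* Let $\gamma_v$ be the density of $\sqrt vZ$. Since $g*V_{\omega/2}=0$, the left side is at most $\|g\|_\infty\|\gamma_v-V_{\omega/2}*\gamma_v\|_1$. After an $L^1$-preserving dilation, the last function has Fourier transform $(1-\widehat V(u))e^{-au^2/2}$, with $a=v\omega^2/4$. This transform vanishes on $[-1,1]$, so (A.1) gives the bound $Ce^{-a/4}$ when $a\ge1$. For $a<1$ the lemma is trivial. ∎

## B Proofs for Two-Layer Networks

Put $h_j(x)=s_j\sigma(z_j(x))$, $\theta=\sqrt{(\log m)/11}\ge1$ and $\Lambda=k^2\,\mathfrak C(\Phi,k,m)$.

### B.1 Existential Result

**Lemma B.1 (deconvolution).** *Let $\phi$ be 1-Lipschitz, with $|\phi(0)|\le1$ and $E_\kappa(\phi)\le E_\kappa(\Phi)$ for all $\kappa$. There is a smooth $f$ supported in $[-3,3]$, with $\|f''\|_\infty=O(\Lambda)$, such that for all $|z|\le1$,*
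$$|\mathbb Ef(z+Z/\theta)-\phi(z)|=O\big(E_k(\Phi)+\Lambda m^{-1/22}\big).$$

*Proof.* Choose $J$ with $k\le2^J<2k$. Define kernels by
$$\widehat K_0(u)=\widehat V(u)e^{u^2/2\theta^2},\qquad\widehat K_j(u)=\big(\widehat V(u/2^j)-\widehat V(u/2^{j-1})\big)e^{u^2/2\theta^2}\quad(1\le j\le J),$$
and let $f_0=\sum_jK_j*\phi$. Gaussian smoothing cancels the exponential factors, and the sum telescopes. So $\mathbb Ef_0(z+Z/\theta)=(V_{2^J}*\phi)(z)$, which is within $CE_k(\Phi)$ of $\phi(z)$ by (2.1).

We bound the derivatives of order $i\le2$. Let $j\ge1$ and $\kappa=2^{j-1}\in[1,k)$. Then $\widehat K_j$ vanishes near $[-\kappa,\kappa]$ and outside $[-4\kappa,4\kappa]$. Dilating by $\kappa$ and applying (A.1) gives
$$\|K_j^{(i)}\|_1\le C\kappa^i(1+\kappa^2/\theta^2)e^{8\kappa^2/\theta^2}\le C\kappa^2e^{100\kappa^2/\log m}.$$
Convolution with $K_j$ annihilates every function with spectrum in $[-\kappa,\kappa]$. Therefore $\|(K_j*\phi)^{(i)}\|_\infty\le E_\kappa(\Phi)\|K_j^{(i)}\|_1$, and these bounds sum to $O(\Lambda)$. For $j=0$ we have $\int(1+|z|)|K_0^{(i)}(z)|\,dz\le C$, uniformly in $\theta\ge1$. Hence
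$$|f_0^{(i)}(v)|\le C\Lambda(1+|v|)\qquad(i=0,1,2).$$

Let $f$ be $f_0$ times a fixed smooth cutoff that equals 1 on $[-2,2]$ and is supported in $[-3,3]$. For $|z|\le1$, this changes the expectation by at most
$$C\Lambda\,\mathbb E\big[(2+|Z|)\mathbb I_{|Z|>\theta}\big]\le C\Lambda e^{-\theta^2/2}=C\Lambda m^{-1/22}.\qquad∎$$

**Lemma B.2 (existence).** *For every $F^*\in\mathcal F(\Phi,B)$ there is a vector $u\in\mathbb R^m_{\ge0}$, depending on the initialization, such that $G=\sum_ju_jh_j$ satisfies, for every unit vector $x$,*
$$\mathbb E\|u\|_1^2=O(B^2\Lambda^2),\qquad\mathbb E|G(x)-F^*(x)|=O\big(BE_k(\Phi)+B\Lambda m^{-1/22}\big).$$

*Proof.* Each term of $F^*$, including the constant, is a multiple of some $\phi(\langle w^*,x\rangle)$ with $\phi$ as in Lemma B.1. For such a term, take $f$ from that lemma and define
$$p(w,b)=e^{\theta\langle w^*,w\rangle-\theta^2\|w^*\|^2/2}\cdot\frac{f''(-b/\theta)}{\theta^2\gamma(b)}.$$
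Because $f(v)=\int f''(\beta)\sigma(v-\beta)\,d\beta$, averaging the second factor against $\sigma(\langle w,x\rangle+b)$ over $b\sim\mathcal N(0,1)$ gives $f(\langle w,x\rangle/\theta)$. The first factor changes the law of $w$ to $\mathcal N(\theta w^*,I)$. Thus
$$\mathbb E\big[p(w,b)\,\sigma(\langle w,x\rangle+b)\big]=\mathbb Ef(\langle w^*,x\rangle+Z/\theta).\tag{B.1}$$

We have $\mathbb E|p|=\|f''\|_1/\theta=O(\Lambda)$. For the second moment, the square of the first factor is $e^{\theta^2\|w^*\|^2}$ times the likelihood ratio of $\mathcal N(2\theta w^*,I)$. On the support of $p$ we have $|b|\le3\theta$, so $1/\gamma(b)\le Ce^{4.5\theta^2}$. For such $b$, the mean of $1+(\langle w,x\rangle+b)^2$ under $\mathcal N(2\theta w^*,I)$ is $O(\theta^2)$. Therefore
$$\mathbb E\big[p^2\big(1+\sigma(\langle w,x\rangle+b)^2\big)\big]\le C\Lambda^2e^{5.5\theta^2}=C\Lambda^2\sqrt m.$$

Now let $p=\sum_ia_i^*p_i$ combine these functions over the terms of $F^*$. By Minkowski's inequality, both moment bounds hold with $B\Lambda$ in place of $\Lambda$. Set
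$$u_j=\frac2m\,\sigma\big(s_j\,p(w_j,b_j)\big).$$
Averaging over the signs gives $\mathbb EG(x)=\mathbb E[p\,\sigma(\langle w,x\rangle+b)]$ and $\mathbb E\|u\|_1=\mathbb E|p|$. By independence of the neurons, $G(x)$ and $\|u\|_1$ both have variance $O(B^2\Lambda^2/\sqrt m)$. Equation (B.1) and Lemma B.1 finish the proof. ∎

### B.2 Optimization and Generalization

Fix the functions $z_j$ and the signs $s_j$. Let $X_0=\{x:\max_j|z_j(x)|\le H\}$ and $\mathcal R_0(F)=\mathbb E[L(F(x),y)\,\mathbb I_{x\in X_0}]$.

**Lemma B.3.** *Every iterate has the form $F_t=\sum_jc_{t,j}h_j$, with $c_{t,j}>0$ and $\|c_t\|_1\le C\sqrt N$. Moreover, for every $u\in\mathbb R^m_{\ge0}$, with $U=\|u\|_1$ and $G=\sum_ju_jh_j$,*
$$\mathbb E\,\mathcal R_0(F_\tau)\le\mathcal R_0(G)+\frac{CH}{\sqrt N}\big(1+U\log(2Um)\big).$$

*Proof.* At step $t$, let $\ell'\in[-1,1]$ be the subgradient of the loss, with $\ell'=0$ if the example is skipped. Put $\zeta_j=\eta\ell'h_j(x)$, so that $|\zeta_j|\le N^{-1/2}\le1/2$. If $r_j>0$ and $a_j=s_jr_j$, the step multiplies both by $1-\zeta_j$. These two properties therefore persist, and $c_{t,j}=r_j^2$ satisfies
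$$c_{t+1,j}=c_{t,j}(1-\zeta_j)^2,\qquad\|c_{t+1}\|_1\le(1+1/N)\|c_t\|_1-2\eta\ell'F_t(x).\tag{B.2}$$
Convexity, $L\ge0$ and $L(0,y)\le1$ give $\ell'F_t(x)\ge-1$. Hence $\|c_t\|_1\le e(1+2\eta N)\le C\sqrt N$.

Use the potential
$$\Psi_t=\|c_t\|_1+\sum_ju_j\log(2U/c_{t,j}),$$
with $0\log0=0$. From $c_{t,j}\le\|c_t\|_1$ and $\log v\ge1-1/v$ we get $\Psi_t\ge\|c_t\|_1/2+U$. By (B.2) and $-\log(1-\zeta)\le\zeta+\zeta^2$,
$$\begin{aligned}\Psi_{t+1}&\le\Psi_t-2\eta\ell'\big(F_t(x)-G(x)\big)+(\|c_t\|_1+2U)/N\\&\le(1+2/N)\Psi_t-2\eta\big(L(F_t(x),y)-L(G(x),y)\big)\mathbb I_{x\in X_0}.\end{aligned}$$
Let $q=1+6/N$. The example is independent of $F_t$, so
$$\mathbb E\Psi_{t+1}\le q\,\mathbb E\Psi_t-2\eta\big(\mathbb E\mathcal R_0(F_t)-\mathcal R_0(G)\big).\tag{B.3}$$
Multiply by $q^{-t-1}$ and sum over $t<N$. The claim follows from $\Psi_N\ge0$, $\Psi_0=1+U\log(2Um)$ and $\sum_tq^{-t-1}\ge e^{-6}N$. ∎

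*Remark B.4 (SQ version).* Replace $\ell'h_j(x)/H$ in the update by an estimate of its expectation, with tolerance $N^{-1/2}$ and clipped to $[-1,1]$. Then $\zeta_j$ differs from its population value by at most $1/N$. This adds at most $2(\|c_t\|_1+U)/N\le4\Psi_t/N$ to the increment of the potential, so (B.3) still holds. The bound on $\|c_t\|_1$ changes only by a constant factor.

### B.3 Proof of Theorem 1

Fix $F^*$ in the class and take $u$ from Lemma B.2. Since $L$ is non-negative and 1-Lipschitz,
$$\mathcal R_0(G)\le\mathcal R(F^*)+\mathbb E_x|G(x)-F^*(x)|.$$
Also $U\log(2Um)\le U\log(2B\Lambda m)+U^2/(B\Lambda)$. This has expectation $\widetilde O(B\Lambda)$, because $k\le\log m$ implies $\log\Lambda=O(\log m)$. Lemmas B.2 and B.3 now give the stated bound for $\mathcal R_0(F_\tau)$.

For each $x$, the initialization puts $x$ outside $X_0$ with probability at most $2me^{-H^2/4}=2m^{-15}$. The loss of $F_\tau$ is always at most $1+C\sqrt N\max_j|z_j(x)|$. By Cauchy–Schwarz, $\mathbb E[\mathcal R(F_\tau)-\mathcal R_0(F_\tau)]=O(m^{-6})$.

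Finally, for $k=k_*/100$ we have $\mathfrak C(\Phi,k,m)\le CN^{1/100}$, and $1/22-1/100>1/30$. ∎

## C Proofs for the Lower Bounds

It is known that high-frequency ridge functions are nearly orthogonal under a Gaussian [22, 23], and that near-orthogonality implies SQ and kernel lower bounds [16, 25]. We match Theorem 1 by tying the dimension to $\log m$ and the frequency to $k_*$.

### C.1 A Nearly Orthogonal Family

Set $n=\lceil160\log m\rceil$, $t=1/(2\sqrt n)$ and $\omega=C_1k_*$, so that $t^2\omega^2\ge cC_1^2\log N$. Choose the constant $C_1$ so large that $E_{6\omega}(\phi)\le t$, and that the bound of Lemma A.1 is at most $\|g\|_\infty N^{-8}$ whenever $v\ge3t^2/4$.

Draw $x'\sim\mathcal N(0,t^2I_n)$. If $\|x'\|\le1$, let $x=(x',\sqrt{1-\|x'\|^2},0,\dots,0)$. Otherwise let $x=e_{n+1}$. The second case has probability at most $e^{-n/2}\le m^{-80}$.

By Hoeffding's inequality and a union bound, there is a set $W\subset\{\pm n^{-1/2}\}^n$ of $m^8$ vectors whose pairwise inner products lie in $[-1/2,1/2]$.

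Let $\psi:\mathbb R\to[-1,1]$ have spectrum avoiding $(-\omega,\omega)$, and put $\psi_w=\psi(\langle w,x'\rangle)$. For distinct $w,w'\in W$, the variable $\langle w,x'\rangle$ is conditionally Gaussian given $\langle w',x'\rangle$, with variance at least $3t^2/4$. Hence $|\mathbb E\psi_w\psi_{w'}|\le N^{-8}$.

**Lemma C.1.** *Given $m+1$ functions $q_i(x)\in[-1,1]$, all but a $4/m$ fraction of $w\in W$ satisfy $|\mathbb E\psi_wq_i|\le N^{-3}$ for every $i$.*

*Proof.* Suppose $T$ directions violate the bound for one function $q_i$. Apply Cauchy–Schwarz to $q_i$ and the suitably signed sum of their $\psi_w$. This gives $T^2N^{-6}\le T+T^2N^{-8}$, so $T\le2N^6$. Finally, $2N^6(m+1)\le4m^7$. ∎

### C.2 Correlation with the Target

Write $I(b)=\mathbb E[\psi(tZ)(\phi(b+tZ)-\phi(b))]$.

**Lemma C.2.** *Let $\delta=E_{6\omega}(\phi)/2$. There are a function $\psi$ as above and a number $b$ with $\mathbb E|\psi(tZ)|\le\delta/t$ and $|I(b)|\ge c\delta^2/t-CN^{-8}$.*

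*Proof.* Let $\chi=\mathbb I_{[-\delta,\delta]}$, $\tilde\chi=V_\omega*\chi$ and $\psi=(\chi-\tilde\chi)/(1+\|V\|_1)$. Then $|\psi|\le1$ and $\int|\psi|\le2\delta$, which gives the first bound.

Put $p=\Pr[|tZ|\le\delta]\ge c\delta/t$ and $\alpha=\mathbb E\tilde\chi(tZ)$. Lemma A.1 gives $|\alpha-p|\le CN^{-8}$.

Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}=V_{3\omega}*\phi$. The function $\phi_{\rm hi}$ is bounded by (2.1), and its spectrum avoids $(-3\omega,3\omega)$. The spectrum of $\tilde\chi$ lies in $[-2\omega,2\omega]$. So the spectrum of $z\mapsto\tilde\chi(z)\phi_{\rm hi}(b+z)$ avoids $(-\omega,\omega)$, and Lemma A.1 applies to it. Also $|\mathbb E[\chi(tZ)(\phi(b+tZ)-\phi(b))]|\le\delta p$. Therefore, with $g(b)=\mathbb E[\tilde\chi(tZ)\phi_{\rm lo}(b+tZ)]$,
$$\big|(1+\|V\|_1)I(b)-\big(\alpha\phi(b)-g(b)\big)\big|\le\delta p+CN^{-8}.$$
The spectrum of $g$ lies in $[-6\omega,6\omega]$, so $\|\alpha\phi-g\|_\infty\ge2\delta\alpha$. Hence $(1+\|V\|_1)\sup_b|I(b)|\ge\delta p-CN^{-8}$. ∎

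### C.3 Proof of Theorem 2

In each part we define distributions indexed by $w\in W$. We show that the learner's expected risk, averaged over $w$, is at least $1-5/N$, while $\mathsf{OPT}\le1-\Delta+1/N$ for every $w$.

The target is always $F^*(x)=a(\phi(\langle w,x\rangle+b)-\phi(b))$, with $w$ padded by zeros, $|a|\le\omega$ and $|F^*|\le1$. Its risk is $1-\mathbb E[yF^*]$. By Cauchy–Schwarz on the event $\|x'\|>1$,
$$|\mathbb E[\psi_wF^*]-aI(b)|\le\omega m^{-40}.\tag{C.1}$$

**Parts (a) and (b).** Under $\mathcal D_w$, draw $x'$ as above and let $\mathbb E[y\mid x']=\psi_w$. Under $\mathcal D_0$, let $y$ be an independent uniform sign. For a query $q$, the two expectations differ by $\mathbb E[\psi_w\tilde q]$, where $\tilde q(x)=(q(x,1)-q(x,-1))/2$.

The oracle returns the $\mathcal D_0$ answer whenever that answer is valid. Fix the learner's coins and run it on the $\mathcal D_0$ answers. Append the query $y\bar F(x)$, where $\bar F$ is its output clipped to $[-1,1]$. By Lemma C.1, for a $1-4/m$ fraction of $w$, the run under $\mathcal D_w$ is identical and $\mathbb E[y\bar F]\le N^{-3}$. The hinge risk is at least $1-\mathbb E[y\bar F]$, so its average is at least $1-5/N$.

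For (a), take $\psi(z)=\sin\omega z$, $\phi(z)=\omega^{-1}\sin\omega z$, $b=0$ and $a=\min\{B,\omega\}$. Then
$$aI(0)=\frac{a\,(1-e^{-2\omega^2t^2})}{2\omega}\ge\frac a{4\omega}.$$
For (b), take $\psi$ and $b$ from Lemma C.2, and $a=\mathrm{sign}\,I(b)$. In both cases (C.1) gives the bound on $\mathsf{OPT}$.

**Parts (c) and (d).** Use the same $\psi,b,a$ as in (b). We may assume $\delta\ge1/N$, since otherwise uniformly random labels prove the claim.

Draw $x'$ with density $(t/\delta)|\psi_w|$ relative to the Gaussian, and label it $y=\mathrm{sign}\,\psi_w$. This density has mass at most 1. Put the remaining mass on $x=e_{n+1}$, with a uniformly random label. Under this distribution,
$$\mathbb E[yF(x)]=(t/\delta)\,\mathbb E[\psi_wF],$$
where the right side uses the Gaussian law and $t/\delta\le N$. By Lemma C.2 and (C.1), $\mathsf{OPT}\le1-c\delta+1/N$.

For (c), apply Lemma C.1 to the dictionary. For a $1-4/m$ fraction of $w$, every allowed output has $\mathbb E[yF]\le N\cdot N\cdot N^{-3}$. Its hinge risk is then at least $1-1/N$.

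For (d), use the construction with $m=N$. The Gram matrix of the $N^8$ functions $\psi_w$ has operator norm at most 2, so $\sum_w\|\mathbb E[\psi_w\Gamma]\|^2\le2$. Averaged over $w$, the best allowed output therefore has $\mathbb E[yF]\le N\cdot N\cdot\sqrt2N^{-4}$. ∎

### C.4 Proofs of the Corollaries

*Corollary 3.1.* The lower bound on $N$ makes the additive terms in Theorems 1 and 2 negligible. This gives (i) and the upper bound in (ii).

For the lower bound in (ii), clip each $h_j/H$ to $[-1,1]$. By Lemma B.3, the output of Algorithm 1 agrees on $X_0$ with a combination of these functions whose coefficient norm is at most $CH\sqrt N\le N$. The expected loss of that combination outside $X_0$ is $O(m^{-14})$. So Theorem 2(c) applies, with $E_k(\sigma)=\Theta(1/k)$. ∎

*Corollary 3.2.* For (i), take $k=\rho(\log m)/100$ in Theorem 1. Then $\mathfrak C\le1+A$ and $E_k\le Am^{-\rho^2/100}$.

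For (ii), suppose the number of queries and the inverse tolerance are at most $(d/\varepsilon)^K$, with $K\ge1$. Take $m=N$, $d=\lceil C\log N\rceil$ and $\varepsilon=N^{-1/(2K)}$. For all large $N$, Theorem 2(b) gives $E_{C\log N}(\phi)^2=O(N^{-1/(2K)})$. Since $E_k$ is non-increasing, $\phi$ is analytic. ∎

## D Proofs for Multi-Layer Networks

Until Section D.3, all functions are defined on the cube $\{\pm1\}^n$ of first-layer outputs.

### D.1 Coins

Let $\mathcal C(s)$ be the set of sums $\sum_i\alpha_ic_i$, where $\alpha_i\in\mathbb C$, $\sum_i|\alpha_i|\le1$, and each $c_i$ is a $\pm1$-valued function computed by a circuit of size at most $s$. This set is absolutely convex and closed under taking real parts. Each real member is the mean of a random $\pm1$-valued circuit of size at most $s+1$, which we call its *coin*.

We use three elementary facts.

1. Multiplying a signal by an integer of magnitude at most $R$ takes $O(\log2R)$ wires, by repeated doubling. For integers $Y$ and $a$, we have $\mathbb I_{Y\ge a}=\sigma(Y-a+1)-\sigma(Y-a)$. So an integer-valued step function of an integer signal, with $P$ steps and with breakpoints and values bounded by $R$, takes $O(P\log2R)$ wires.
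2. If $g_i\in\mathcal C(s_i)$ for $i\le P$, then $\prod_ig_i\in\mathcal C(\sum_is_i+O(P))$. This follows from $cc'=|c+c'|-1$ for signs $c,c'$.
3. Let $X$ be the sum of $P\ge1$ independent coins of a real $g\in\mathcal C(s)$. If $\psi$ is complex-valued with $|\psi|\le1$, then $\mathbb E\psi(X)\in2\,\mathcal C(Ps+O(P\log2P))$. Indeed, on $\{-P,\dots,P\}$ the real and imaginary parts of $\psi$ are averages of $\pm1$-valued functions, and fact 1 applies to those.

### D.2 Passing Through a Layer

Let $\kappa=\sqrt{\log m/\log N}\ge1$. Fix an integer $J\ge0$ with $2^J\le\log m=e^\lambda$. A level $j\le J$ is *coarse* if $2^j\le\kappa$, and *fine* otherwise.

**Definition D.1.** Let $A\ge\lambda$ be an integer. An *$A$-expansion* of $g$ is a sequence of real functions $g_0,\dots,g_J$ such that $\|g_j\|_\infty\le A$, $\|g-\sum_j2^{-j}g_j\|_\infty\le A2^{-J}$, and
$$g_j\in A\cdot\mathcal C(A4^j)\ \ \text{for coarse }j,\qquad g_j\in e^{A2^j/\kappa}\cdot\mathcal C(A2^j\kappa)\ \ \text{for fine }j.$$

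The functions that have an $A$-expansion form an absolutely convex set.

**Lemma D.2.** *Let $\lambda\ge C$. If $g$ takes values in $[-1,1]$ and has an $A$-expansion, and $\phi:[-1,1]\to[-1,1]$ is 1-Lipschitz, then $\phi(g)$ has an $A^4$-expansion.*

*Proof.* Extend $\phi$ by reflection to a 1-Lipschitz function of period 4. Put $g^{(j)}=\sum_{l\le j}2^{-l}g_l$, so that $\|g-g^{(j)}\|_\infty\le A2^{-j}$. Note that $J+1\le2A$. Every integer used in a circuit below has $O(A)$ bits.

**Step 1: coarse levels.** Let $j$ be coarse. For each $l\le j$, let $X_l$ be the sum of $A4^{j-l}$ independent coins of $g_l/A$. Define
$$Y_j=4^{-j}\sum_{l\le j}2^lX_l.$$
Then $\mathbb EY_j=g^{(j)}$ and $|Y_j|\le2A$. The integer $4^jY_j$ is computed with $O(A^34^j)$ wires. The squared coefficients of the coins in $Y_j$ sum to $(j+1)A4^{-j}$. By Hoeffding's inequality, at every input,
$$\Pr\big[|Y_j-g^{(j)}|>A^22^{-j}\big]\le2e^{-A^2/4}\le8^{-J}.$$

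Let $\phi_j$ be a step function on $[-2A,2A]$, with breakpoints in $2^{-j}\mathbb Z$ and values in $2^{-j}\mathbb Z\cap[-1,1]$, that is within $2^{1-j}$ of $\phi$. Except with probability $8^{-J}$,
$$|\phi_j(Y_j)-\phi(g)|\le2A^22^{-j}.$$
Define $\Delta_0=\phi_0(Y_0)$, and $\Delta_j=2^j(\phi_j(Y_j)-\phi_{j-1}(Y_{j-1}))$ for $j\ge1$. These are integers bounded by $2^{j+1}$. Except with probability $2\cdot8^{-J}$, they also satisfy $|\Delta_j|\le M:=6A^2$.

Draw $T$ uniformly from $\{-M+1,\dots,M\}$, and consider the coin that returns $+1$ exactly when $\Delta_j\ge T$. Let $g'_j$ be $M$ times its mean. Then $g'_j$ is the expectation of $\Delta_j$ clipped to $[-M,M]$, and $g'_j\in M\cdot\mathcal C(O(A^34^j))$ by fact 1. Clipping changes $2^{-j}\mathbb E\Delta_j$ by at most $4\cdot8^{-J}$. By telescoping, $F_j:=\sum_{l\le j}2^{-l}g'_l$ satisfies
$$\|F_j-\phi(g)\|_\infty=O(A^22^{-j}).\tag{D.1}$$

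**Step 2: one exponential factor.** Let $j$ be fine, $l\le j$ and $|\omega|\le2^j$. We claim that $\exp(\mathrm i\omega2^{-l}g_l)$ is within $e^{-8A}$ of a member of
$$e^{O(A^22^j/\kappa)}\cdot\mathcal C\big(O(A^22^j\kappa)\big).\tag{D.2}$$
Put $\nu=A2^{j-l}$. This is an upper bound on $|\omega2^{-l}g_l|$.

Suppose $l$ is fine. Keep the first $8\nu$ terms of the Taylor series. The error is at most $\nu^{8\nu}/(8\nu)!\le e^{-8\nu}$. By fact 2, the circuits involved have size $O(\nu A2^l\kappa)=O(A^22^j\kappa)$. The coefficient norm is at most $e^\nu\exp(8\nu A2^l/\kappa)$. Since $2^l>\kappa$, this is at most $\exp(9A^22^j/\kappa)$.

Suppose $l$ is coarse. Here we use the Poisson estimator of an exponential [6]. Put $\alpha=\omega2^{-l}A$ and $Q=\nu\kappa/2^l$, so that $|\alpha|\le\nu\le Q$. For independent coins $c_1,c_2,\dots$ of $g_l/A$,
$$e^{\mathrm i\alpha g_l/A}=\sum_{P\ge0}\frac{e^{-Q}Q^P}{P!}\;\mathbb E\prod_{q=1}^P\Big(1+\frac{\mathrm i\alpha c_q}Q\Big).$$
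Each factor has modulus at most $\sqrt2$. So the terms with $P>12Q$ contribute at most $\sum_{P>12Q}(\sqrt2e/12)^P\le e^{-8A}$. For $P\le12Q$, the product depends only on $\sum_qc_q$, and its modulus is
$$(1+\alpha^2/Q^2)^{P/2}\le e^{6\nu^2/Q}=e^{6A2^j/\kappa}.$$
Fact 3 gives circuits of size $O(QA4^l)=O(A^22^j\kappa)$. This proves the claim.

**Step 3: fine levels.** By Jackson's theorem [27], $\phi$ is within $O(2^{-j})$ of a trigonometric polynomial with frequencies $|\omega|\le2^j$. This polynomial has $O(2^j)$ coefficients, each of size $O(1)$. Evaluate it at $g^{(j)}$, and write
$$e^{\mathrm i\omega g^{(j)}}=\prod_{l\le j}e^{\mathrm i\omega2^{-l}g_l}.$$
Replace each factor by its approximation from (D.2). This changes each product by at most $4Ae^{-8A}\le4^{-J}$. Let $F_j$ be the real part of the resulting sum. It satisfies (D.1), and by fact 2,
$$F_j\in e^{O(A^32^j/\kappa)}\cdot\mathcal C\big(O(A^32^j\kappa)\big).$$
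The same containment holds for $F_{j-1}$. When $j-1$ is coarse, this uses $4^{j-1}\le2^j\kappa$.

Set $g'_j=2^j(F_j-F_{j-1})$. The factor $2^j\le e^A$ is absorbed into the exponential, and $\|g'_j\|_\infty=O(A^2)$ by (D.1). Finally, $\sum_{j\le J}2^{-j}g'_j=F_J$. Since $A\ge C$, the functions $g'_j$ form an $A^4$-expansion of $\phi(g)$. ∎

### D.3 Proof of Theorem 3

Fix a target $Bg^*$ with $g^*\in\mathcal G_D$.

**Moving to the cube.** For each first-layer vector $w$ of $g^*$, put $v_i=\sqrt{\pi/2}\,\langle w_i,w\rangle/n$. Over the learner's Gaussian vectors $w_i$,
$$\mathbb E\langle v,\xi(x)\rangle=\langle w,x\rangle,\qquad\mathbb E\|v\|_1=\|w\|_2\le1,$$
and both variances are at most $\pi/(2n)$. Hence $\bar v=v/\max\{1,\|v\|_1\}$ satisfies $\mathbb E|\langle\bar v,\xi(x)\rangle-\langle w,x\rangle|\le3/\sqrt n$.

Replace each $\langle w,x\rangle$ in $g^*$ by $\langle\bar v,\xi\rangle$, and call the resulting function $g$. The later layers do not increase the expected error, so for every $x$,
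$$\mathbb E|g(\xi(x))-g^*(x)|\le3/\log m\le3/k_*.$$

**Expanding the network.** Let $A=\lceil\lambda\rceil^{4^{D-1}}$. Take the largest $J$ with $2^J\le c'k_*/(A\lambda)$, for a small constant $c'$. For large $m$ we have $J\ge0$, and
$$A2^J\kappa\le S,\qquad A2^J/\kappa\le\tfrac14\log N.$$
Each linear form $\langle\bar v,\xi\rangle$ lies in $\mathcal C(1)$, so it has a $\lceil\lambda\rceil$-expansion with a single non-zero term. Lemma D.2 and absolute convexity, applied $D-1$ times, give an $A$-expansion of $g$. Its sum $\tilde g=\sum_j2^{-j}g_j$ satisfies
$$\tilde g\in2(A+N^{1/4})\cdot\mathcal C(S),\qquad\|\tilde g-g\|_\infty=O(A^2\lambda/k_*).$$

**Training.** Except with probability $2\sqrt m\,e^{-\sqrt m/2}$, every circuit of size at most $S$ occurs among the $m$ neurons with both signs $s_j$. Each $\pm1$-valued circuit $c$ equals $2\sigma(c)-\sigma(1)$, and the constant 1 is itself a circuit. Therefore
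$$B\tilde g=\sum_ju_jh_j\quad\text{for some }u\ge0\text{ with }\|u\|_1\le6B(A+N^{1/4}).$$
Since $|z_j|\le1$, no example is skipped and $\mathcal R_0=\mathcal R$. Lemma B.3 gives
$$\mathbb E\mathcal R(F_\tau)\le\mathcal R(B\tilde g)+\widetilde O(BN^{-1/4}).$$
On the exceptional event, apply the same lemma with $u=0$. Averaging over the initialization and adding the two approximation errors proves the theorem. ∎
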